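\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for the Inertial Block Proximal Linearized Method with Adaptive Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Yang's inertial block proximal linearized method with two-phase adaptive momentum (IBPL$^+$-TP) for multiblock nonconvex nonsmooth optimization. We give a short proof that the objective values decrease, that the iterates have finite length and converge to a critical point, and that the Kurdyka--\L{}ojasiewicz (K\L) rates hold. One quantity, taken at one index, controls the step, a subgradient and the decrease of an energy. A single scalar inequality then gives both finite length and the rates, and the K\L{} property is used at only one point. The original statement needs a correction: the gradient of the coupling function must be Lipschitz near a cluster point in all blocks jointly. We show by a counterexample that the theorem is false without this hypothesis.
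\end{abstract}

\section{Introduction}
The subject of this paper is the multiblock problem
\begin{equation}\label{prob}
\min_{x=(x_1,\dots,x_N)} J(x)=H(x)+\sum_{i=1}^N F_i(x_i),
\end{equation}
where $H$ is continuously differentiable, each $F_i$ is proper and lower semicontinuous, and no convexity is assumed. Matrix and tensor factorizations with $\ell_0$-constraints have this form.

A standard method for Eq.~\eqref{prob} is proximal alternating linearized minimization (PALM) \cite{BST}. Its inertial versions in \cite{PS,XY} tie the extrapolation parameters to the step sizes. A restart test removes this restriction, for one extrapolation point in \cite{YM} and for two in the IBPL$^+$-TP method of Yang \cite{Y}. The main result of \cite{Y} (Theorem~5, with Theorem~4) is that the whole sequence converges to a critical point. Theorem~6 there gives rates.

The analysis in \cite{Y} follows \cite{BST}. It shows that the cluster set is compact and relies on a K\L{} inequality that is uniform on this set. The subgradient is bounded by one residual and the decrease by the next, so the two are reconciled by the arithmetic--geometric mean inequality and a summation. A second summation passes from residuals to steps, and the rates are taken from a case analysis in \cite{LZLV}. Another route is the abstract theorem of Ochs \cite{O}. It also rests on uniformization, and it needs the K\L{} property of a Lyapunov function on a larger space. The proof below uses none of these steps.

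There is also a gap to repair. Theorem~2 of \cite{Y} bounds $N$ partial subgradients taken at $N$ different intermediate points, and the proof of Theorem~5 treats them as one subgradient at the new iterate. The block-wise Lipschitz hypothesis of \cite{Y} does not justify this. The usual remedy is to assume that $\nabla H$ is jointly Lipschitz on bounded sets, as in \cite{BST} and in Yang's later papers on related methods \cite{Y2,Y3}. Like \cite{XY}, we need this only near one cluster point.

\subsection{Contributions}
(1) We give a self-contained proof of monotonic decrease, global convergence and the rates for IBPL$^+$-TP (Section~\ref{sec:conv}). It covers any number of blocks, every desingularizing function, and extrapolation parameters that are unrelated to the step sizes. The simplification comes from merging the last step and both extrapolation residuals into one quantity $d_k$, which appears with the same index in all the estimates.

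(2) We show that the joint Lipschitz hypothesis cannot be dropped, even with no momentum, constant step sizes and constant block Lipschitz moduli (Section~\ref{sec:ex}). We know of no earlier example of this kind for a K\L{} function.

The ingredients have precedents. Theorems~\ref{t1}(i) and~\ref{t2} are short forms of the estimates in \cite{BST,Y}. Adding a squared step to the objective is the device of iPiano \cite{OCBP}. Our two-case inequality \eqref{key} is a scalar form of the K\L{} calculus rules in \cite{LP,WW,JLL}; of these, the work of Josz, Lai and Li \cite{JLL} on the momentum method is closest. Telescoping at a single index is \L{}ojasiewicz's argument as discretized for smooth descent methods in \cite{AMA}. Trapping the sequence near one cluster point goes back to \cite{AMA,ABS}, and the last step for the rates is classical \cite{P}.

\section{Notation and definitions}
We write $x=(x_1,\dots,x_N)\in\R^n$ and $F(x)=\sum_iF_i(x_i)$, with $F_i=+\infty$ outside its domain. Norms are Euclidean, and $\nabla_iH$ is the gradient in block $i$.

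\begin{definition}
A vector $p$ lies in the Fr\'echet subdifferential $\hat\partial J(x)$, where $x\in\dom J$, if $J(u)\ge J(x)+\langle p,u-x\rangle+o(\|u-x\|)$ as $u\to x$. The limiting subdifferential $\partial J(x)$ consists of the limits of $p^j\in\hat\partial J(u^j)$ with $u^j\to x$ and $J(u^j)\to J(x)$. The point $x$ is critical if $0\in\partial J(x)$.
\end{definition}

\begin{definition}\label{KL}
$J$ has the K\L{} property at $\bar x$ if there are $\eta>0$ and a continuous concave function $\phi$ on $[0,\eta)$, with $\phi(0)=0$, $\phi\in C^1(0,\eta)$ and $\phi'>0$, such that
\[
\phi'\bigl(J(x)-J(\bar x)\bigr)\dist(0,\partial J(x))\ge1
\]
for all $x$ near $\bar x$ with $0<J(x)-J(\bar x)<\eta$. It is a K\L{} function if this holds at each point of $\dom\partial J$.
\end{definition}

This is the standard definition. The one printed in \cite{Y} differs slightly and is treated in Remark~\ref{literal}.

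\section{The IBPL$^+$ and IBPL$^+$-TP methods}
The hypotheses of \cite{Y} on the problem are the following.

\begin{assumption}\label{a1}
(i) $H\in C^1(\R^n)$, and $\nabla_iH$ is locally Lipschitz in $x_i$ when the other blocks are fixed.
(ii) Each $F_i$ is proper and lower semicontinuous.
(iii) $J$ is a coercive K\L{} function that is bounded below.
\end{assumption}

If $H$ is given only on an open set, nothing below changes as long as the method is well defined and that set contains the closure of the iterates.

Given extrapolation points $y^k,z^k$ and step sizes $\sigma_i^k>0$, a \emph{sweep} computes, for $i=1,\dots,N$ in turn,
\begin{equation}\label{prox}
x_i^{k+1}\in\argmin_{u_i}\Bigl[F_i(u_i)+\langle\nabla_iH(\xi^{k,i}),u_i-z_i^k\rangle+\frac{\|u_i-z_i^k\|^2}{2\sigma_i^k}\Bigr],
\end{equation}
where $\xi^{k,i}=(x_1^{k+1},\dots,x_{i-1}^{k+1},y_i^k,x_{i+1}^k,\dots,x_N^k)$. Here $\sigma_i^k<1/L_i^k$, and $L_i^k$ is the Lipschitz constant of $\nabla_iH$ in the block being updated.

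\begin{algo}[IBPL$^+$-TP \cite{Y}]\label{alg}
Choose $x^1=x^0\in\dom J$, $\rho_1>0$, $t_1,t_2\ge1$, $\alpha^1,\beta^1\in[0,1)^N$, $\alpha_{\max},\beta_{\max}\in[0,1)$, initial caps $\bar\alpha,\bar\beta\in[0,\infty)$ and a threshold $T$. For $k=1,2,\dots$:
\begin{enumerate}
\item Set $z_i^k=x_i^k+\alpha_i^k(x_i^k-x_i^{k-1})$ and $y_i^k=x_i^k+\beta_i^k(x_i^k-x_i^{k-1})$, and do a sweep.
\item If $J(x^{k+1})\le J(x^k)-\rho_1(\|x^{k+1}-y^k\|^2+\|x^{k+1}-z^k\|^2)$, \emph{accept}: set $\alpha_i^{k+1}=\min(t_1\alpha_i^k,\bar\alpha)$ and $\beta_i^{k+1}=\min(t_2\beta_i^k,\bar\beta)$.
\item Otherwise \emph{restart}: reset $y^k=z^k=x^k$, redo the sweep, and set $\alpha^{k+1}=\alpha^k/t_1$ and $\beta^{k+1}=\beta^k/t_2$.
\item If $|J(x^{k+1})-J(x^k)|/|J(x^0)|<T$, enter the second phase: set $\bar\alpha=\alpha_{\max}$ and $\bar\beta=\beta_{\max}$.
\end{enumerate}
\end{algo}

Step~4 is placed inside the loop, as the text of \cite{Y} describes, and it presupposes $J(x^0)\ne0$. The method IBPL$^+$ starts in the second phase and is covered by the same proof.

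\begin{assumption}\label{a2}
$T>0$, and there are $\mu,M>0$ with $L_i^k+\mu\le1/\sigma_i^k\le M$ for all $i,k$. At a restart, the constant $L_i^k$ is valid on the segment $[x_i^k,x_i^{k+1}]$.
\end{assumption}

\begin{assumption}\label{a3}
$\nabla H$ is Lipschitz on a neighborhood of some cluster point of $\{x^k\}$.
\end{assumption}

\begin{remark}
(i) Assumption~\ref{a2} records what \cite{Y} uses tacitly: the second phase begins, the constants $\rho$ and $\rho_b$ there do not depend on $k$, and the descent lemma applies at restarts.

(ii) Assumption~\ref{a3} is the correction. It is automatic when $N=1$ or $H\in C^2$, and so it holds in both applications in \cite{Y}. It serves only to bound a subgradient at the new iterate, which is the step left unproved there.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
Throughout this section $\{x^k\}$ is generated by Algorithm~\ref{alg}, and Assumptions~\ref{a1} and~\ref{a2} hold. For $k\ge2$ define $e_k,d_k\ge0$ by
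\[
e_k^2=\|x^k-y^{k-1}\|^2+\|x^k-z^{k-1}\|^2,\qquad d_k^2=\|x^k-x^{k-1}\|^2+e_k^2 .
\]

\begin{property}
The proof has three steps.

(i) An energy $E_k$ decreases by at least a multiple of $d_k^2$.

(ii) A subgradient at $x^k$ has norm at most a multiple of $d_k$.

(iii) Hence $d_k\,g(E_k)\ge1$ for a nonincreasing integrable function $g$. Multiplying this by $d_k$ gives finite length, and squaring it gives the rates.
\end{property}

\subsection{Monotonic decrease of the objective and the energy}
\begin{theorem}\label{t1}
(i) With $\rho=\min(\rho_1,\mu/4)$, we have $\rho e_{k+1}^2\le J(x^k)-J(x^{k+1})$ for all $k\ge1$. Hence $\{x^k\}$ is bounded and $J(x^k)$ decreases to a finite limit $J^*$.

(ii) Let $r_k=J(x^k)-J^*$. There are $a,c>0$ such that $E_k=r_k+cd_k^2$ satisfies
\begin{equation}\label{energy}
a\,d_k^2\le E_k-E_{k+1}\qquad\text{for all large }k.
\end{equation}
Hence $d_k\to0$ and $E_k\to0$.
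\end{theorem}

\begin{proof}
(i) At an accepted step this is the acceptance test. At a restart, compare $x_i^{k+1}$ with $u_i=x_i^k$ in Eq.~\eqref{prox} and add the descent lemma for block $i$. The linear terms cancel, so this update lowers $J$ by at least $\frac12(1/\sigma_i^k-L_i^k)\|x_i^{k+1}-x_i^k\|^2$. The sweep therefore lowers $J$ by at least $\frac\mu2\|x^{k+1}-x^k\|^2=\frac\mu4e_{k+1}^2$.

(ii) Put $q=\alpha_{\max}<1$. Since $J(x^k)$ converges, the second phase begins. After its first accepted step, if there is one, all $\alpha_i^k$ stay at most $q$. At a restart $z^k=x^k$. So $\|z^k-x^k\|\le qd_k$ for all large $k$, and convexity of the square gives
\[
\|x^{k+1}-x^k\|^2\le(qd_k+e_{k+1})^2\le qd_k^2+\frac{e_{k+1}^2}{1-q}.
\]
Add $e_{k+1}^2$, multiply by $c=\rho(1-q)/2$ and use (i):
\begin{equation}\label{contract}
cd_{k+1}^2\le qcd_k^2+r_k-r_{k+1}.
\end{equation}
This is Eq.~\eqref{energy} with $a=(1-q)c$.
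\end{proof}

\subsection{Subgradient bound}
\begin{theorem}\label{t2}
There are $p^k\in\hat\partial J(x^k)$ with $p^k\to0$ such that, for every cluster point $\bar x$ of $\{x^k\}$:

(i) $J(\bar x)=J^*$ and $0\in\partial J(\bar x)$;

(ii) if $\nabla H$ is $\ell$-Lipschitz near $\bar x$, then $\|p^k\|\le bd_k$ with $b=M+N\ell$, whenever $k$ is large and $x^k$ is near $\bar x$.
\end{theorem}

\begin{proof}
Let $w_i^k=(z_i^{k-1}-x_i^k)/\sigma_i^{k-1}-\nabla_iH(\xi^{k-1,i})$. Write down the minimality of $x_i^k$ in Eq.~\eqref{prox}, expand the square about $x_i^k$ and sum over $i$. This gives
\begin{equation}\label{minorant}
F(u)\ge F(x^k)+\langle w^k,u-x^k\rangle-\tfrac M2\|u-x^k\|^2\qquad\text{for all }u.
\end{equation}
Thus $p^k=w^k+\nabla H(x^k)$ lies in $\hat\partial J(x^k)$, and
\[
\|p^k\|\le Md_k+\sum_{i=1}^N\|\nabla H(x^k)-\nabla H(\xi^{k-1,i})\|,
\qquad \|x^k-\xi^{k-1,i}\|\le d_k\to0 .
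\]
This proves (ii). It also gives $p^k\to0$, because $\nabla H$ is uniformly continuous on bounded sets. In particular $\{w^k\}$ is bounded.

If $x^{k_j}\to\bar x$, then Eq.~\eqref{minorant} with $u=\bar x$ gives $\limsup_jF(x^{k_j})\le F(\bar x)$. With lower semicontinuity, $J(\bar x)=\lim_jJ(x^{k_j})=J^*$. Now $0\in\partial J(\bar x)$ by the definition of $\partial J$.
\end{proof}

\subsection{Global convergence}
\begin{theorem}\label{t3}
Under Assumptions~\ref{a1}--\ref{a3}, $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a critical point of $J$.
\end{theorem}

\begin{proof}
Let $\bar x$ be the cluster point in Assumption~\ref{a3}. It is critical by Theorem~\ref{t2}. By the same theorem and the K\L{} property at $\bar x$, there is $\delta>0$ such that $b\,d_k\,\phi'(r_k)\ge1$ whenever $k$ is large, $r_k>0$ and $\|x^k-\bar x\|<2\delta$. If $E_k=0$ for some large $k$, the sequence is eventually constant by Eq.~\eqref{energy}. So we may assume $0<E_k<\eta$ and $d_k<\delta$ for all large $k$. Put
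\[
g(t)=\max\Bigl\{\sqrt{2c/t},\ b\,\phi'(t/2)\Bigr\},\qquad \psi(t)=\frac1a\int_0^tg .
\]
The function $g$ is nonincreasing and integrable near $0$. Since $E_k=r_k+cd_k^2$, either $cd_k^2\ge E_k/2$ or $r_k\ge E_k/2$. In both cases, for large $k$ with $\|x^k-\bar x\|<2\delta$,
\begin{equation}\label{key}
d_k\,g(E_k)\ge1 .
\end{equation}
Multiplying by $d_k$ and using Eq.~\eqref{energy}, we get for these $k$
\begin{equation}\label{length}
d_k\le\tfrac1a\,(E_k-E_{k+1})\,g(E_k)\le\psi(E_k)-\psi(E_{k+1}).
\end{equation}

Let $V_k=\|x^{k-1}-\bar x\|+\psi(E_k)$, so that $\liminf V_k=0$. If $k$ is large and $V_k<\delta$, then $\|x^k-\bar x\|\le\|x^{k-1}-\bar x\|+d_k<2\delta$, and Eq.~\eqref{length} gives $V_{k+1}\le V_k$. Hence $V_k$ is eventually nonincreasing, and it tends to $0$. So $x^k\to\bar x$. Then Eq.~\eqref{length} holds for all large $k$, and it telescopes to $\sum_kd_k<\infty$.
\end{proof}

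\begin{theorem}[Convergence rate]\label{t4}
In Theorem~\ref{t3}, suppose that $\phi(t)=\frac C\theta t^\theta$ at the limit point, with $C>0$ and $\theta\in(0,1]$.

(i) If $\theta=1$, then $r_k=0$ for all large $k$.

(ii) If $\theta\in[\frac12,1)$, then $r_k=O(\lambda^k)$ for some $\lambda\in(0,1)$.

(iii) If $\theta\in(0,\frac12)$, then $r_k=O(k^{-1/(1-2\theta)})$.
\end{theorem}

\begin{proof}
(i) For large $k$, $r_k>0$ would force $C\|p^k\|\ge1$, whereas $p^k\to0$.

(ii), (iii) Since $r_k\le E_k$, it suffices to bound $E_k$, and we may assume $E_k>0$. Let $\nu=\max(0,1-2\theta)$. Squaring Eq.~\eqref{key} and using Eq.~\eqref{energy} gives, for some $\kappa\in(0,1)$ and all large $k$,
\[
E_k-E_{k+1}\ge a\,g(E_k)^{-2}\ge\kappa E_k^{1+\nu}.
\]
If $\nu=0$, this is (ii). If $\nu>0$, convexity of $t^{-\nu}$ gives $E_{k+1}^{-\nu}-E_k^{-\nu}\ge\nu E_k^{-1-\nu}(E_k-E_{k+1})\ge\nu\kappa$, and (iii) follows by summing.
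\end{proof}

\begin{remark}\label{literal}
The definition printed in \cite{Y} asks that $\phi$ be $C^1$ up to $0$. This excludes the functions $t^\theta$, $\theta<1$, used in its rate theorem, so we have read it as Definition~\ref{KL}. Under the literal reading, Theorem~\ref{t3} holds even without Assumption~\ref{a3}. Indeed $\phi'$ is then bounded near $0$, so the argument for Theorem~\ref{t4}(i), applied along a convergent subsequence, gives $r_k=0$ eventually. By Eq.~\eqref{contract}, $d_k$ then decays geometrically.
\end{remark}

\begin{remark}
(i) The rates in \cite[Theorem~6]{Y} are written in terms of the subgradient constant $\rho_b$, whose value there ignores the coupling between blocks. They follow from Theorem~\ref{t4} once $\rho_b$ is taken large enough. For the linear bound $r_k\le\tau^{k-k_2}r_{k_2}$, this makes $\tau\in(\lambda,1)$, and one lets $k_2$ maximize $r_k/\tau^k$. The constant in the sublinear bound tends to infinity with $\rho_b$.

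(ii) Finite termination for $\theta=1$ must refer to the values. For $H=0$, $F(x)=\max(|x|-1,0)$, $\sigma=\alpha=\beta=\frac12$ and $x^0=x^1=\frac32$, the iterates $x^k=\frac12+2^{1-k}$ ($k\ge1$) never stop moving.
\end{remark}

\section{A counterexample}\label{sec:ex}
This section only justifies Assumption~\ref{a3}; the proof above does not depend on it. Nonconvergent descent sequences are known for functions without the K\L{} property \cite{AMA,BP}. We combine a spiral with the classical function $s\omega\log(s^2+\omega^2)$, whose pure second derivatives are bounded while its mixed derivative is not. This creates enough slope for the K\L{} inequality in two extra blocks, but neither block can use that slope at the moment it is updated.

\begin{theorem}\label{t5}
There is a problem with $N=4$ and a run of Algorithm~\ref{alg}, with $\alpha_i^k=\beta_i^k=0$, $L_i^k=4$ and $\sigma_i^k=\frac18$, such that Assumptions~\ref{a1} and~\ref{a2} hold and $\{x^k\}$ does not converge.
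\end{theorem}

\begin{proof}
\emph{The problem.} Let $m_0$ be a large integer. For $m\ge m_0$ put $\tau_m=\log\log m$, $f_m=1/(m\log^2m)$ and
\[
P_m=\Bigl(\frac{\cos\tau_m}4,\ \frac{\sin\tau_m}4,\ \frac1{\log m},\ \frac1{40m},\ f_m\Bigr)\in\R^5 .
\]
The closure $S$ of $\{P_m\}$ lies in the unit ball. It consists of the isolated points $P_m$ and a circle $\Gamma$ on which the last three coordinates vanish.

Let $G(s,\omega)=-\frac12s\omega\log(s^2+\omega^2)$, with $G(0,0)=0$. This function is symmetric and $C^1$. Writing primes for derivatives in the first argument, we have away from the origin
\[
G'(0,\omega)=\omega\log\frac1{|\omega|},\qquad
|G''(s,\omega)|=\Bigl|\frac{s\omega}{s^2+\omega^2}+\frac{2s\omega^3}{(s^2+\omega^2)^2}\Bigr|\le\frac32 .
\]
The blocks are, in order, $(u,s,v,t)\in\R^5\times\R\times\R^5\times\R$. Let $F$ be the indicator of $S\times[0,1]\times S\times[0,1]$, and let
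\begin{gather*}
H=f-sA+G(s,\omega)-G(t,\omega)-(s+t)^2,\\
\text{where}\quad f=u_5+v_5,\quad A=u_4+v_4,\quad \omega=u_2v_1-u_1v_2 .
\end{gather*}
The four partial gradients are globally Lipschitz in their own blocks, with constants $3\|v\|^2$, $\frac72$, $3\|u\|^2$ and $\frac72$. So $L_i^k=4$ is valid. As $\dom J$ is compact, the only hypothesis left to check is the K\L{} property.

\emph{The K\L{} property.} Fix $x\in\dom J$ and put $D=\dist(0,\partial J(x))$ and $h=G'(0,\omega)$. Since $|\omega|\le\frac1{16}$, we have $|h|\le\frac14$. The bound on $G''$ gives
\begin{align*}
H_s&=-A+G'(s,\omega)-2(s+t)\le h-A-\tfrac12(s+t),\\
H_t&=-G'(t,\omega)-2(s+t)\le-h-\tfrac12(s+t).
\end{align*}
We use the rule $\partial J=\nabla H+\prod_i\partial F_i$ \cite[8.8, 10.5]{RW}. For $s<1$ it gives $-H_s\le D$ and $sH_s\le sD$, and likewise for $t$. Therefore
\[
D\ge\tfrac14\quad\text{if }s+t\ge1\text{ and }(s,t)\ne(1,1),\qquad\quad
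2D\ge A+s+t\quad\text{if }s,t<1 .
\]
A proper lower semicontinuous function has the K\L{} property at every noncritical point \cite[Lemma~2.1]{ABRS}. So only two kinds of points $\bar x$ remain.

First let $s=t=1$ at $\bar x$. Nearby points with $(s,t)\ne(1,1)$ have $D\ge\frac14$. The other nearby points have $J=f-A-4\le J(\bar x)$, because each $P_m$ is isolated, while $u_5-u_4$ is nonpositive on $S$ and zero on $\Gamma$. Thus $\phi(r)=4r$ works.

Next let $s=t=A=0$ at $\bar x$, so that $J(\bar x)=0$. Since $G(0,\omega)=0$, Taylor's formula gives $|G(s,\omega)-sG'(s,\omega)|\le\frac34s^2$. Hence near $\bar x$
\[
J\le f+sH_s+tH_t+2(s+t)^2\le f+10D^2 .
\]
If $u$ or $v$ equals $P_m$, then $1/m\le40A\le80D$. So $J\le0$ when $D=0$, and there is $K\ge1$ such that $J\le KD/\log^2D$ when $D>0$ is small. For small $J>0$ it follows that $D\ge J\log^2J/(4K)$. This is clear if $D\ge\sqrt J$, and otherwise $\log^2D\ge\frac14\log^2J$. Thus $\phi(r)=4K/\log(1/r)$, which is concave on $(0,e^{-2})$, works.

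\emph{The iterates.} We show that a sweep can take $(P_m,0,P_m,0)$ to $(P_{m'},0,P_{m'},0)$, where $m'>m$ and $\tau_{m'}-\tau_m\le m^{-1/2}$.

The update of $u$ minimizes $u_5+4\|u-P_m\|^2$ over $S$. As $m\to\infty$,
\[
f_m-f_{m+1}\sim(m\log m)^{-2},\qquad 4\|P_{m+1}-P_m\|^2\sim\tfrac14(m\log m)^{-2}.
\]
So the minimum is less than $f_m$, and a minimizer has $u_5<f_m$ and $|u_3-1/\log m|<\frac12\sqrt{f_m}$. It is therefore a point $P_{m'}$ with $m'>m$ and $\log m/\log m'>1-\frac12m^{-1/2}$. This gives $\tau_{m'}-\tau_m\le m^{-1/2}$.

When $s$ is updated,
\[
\omega=\frac{\sin(\tau_{m'}-\tau_m)}{16}\ge\frac{\sin(\tau_{m+1}-\tau_m)}{16}\sim\frac1{16m\log m}.
\]
Since $\omega\log(1/\omega)$ increases on $(0,1/e)$, we get $h\ge(1-o(1))/(16m)>1/(20m)\ge A$. Thus $H_s=h-A>0$, and $s$ stays at $0$. The update of $v$ then solves the same subproblem as that of $u$, and we select the same minimizer $P_{m'}$. Now $\omega=0$, so $H_t=0$ and $t$ stays at $0$.

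Start from $(P_{m_0},0,P_{m_0},0)$. The angles of the iterates tend to infinity while their increments tend to zero. Hence every point $(u,0,u,0)$ with $u\in\Gamma$ is a cluster point.
\end{proof}

\section{Conclusion}
The convergence theory of IBPL$^+$-TP reduces to the two inequalities $ad_k^2\le E_k-E_{k+1}$ and $d_kg(E_k)\ge1$, which together give finite length and the rates. The one hypothesis we add to those stated or tacitly used in \cite{Y} is joint Lipschitz continuity of $\nabla H$ near a cluster point. By Theorem~\ref{t5}, global convergence can fail without it.

\end{document}
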